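# EXOGENOUS NOISE AS A WEIGHT: A SHORT PROOF OF ENDOGENOUS-STATE RECOVERY USING DISTINCT POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action-free trajectories can reveal the controllable state of an environment when they are labeled by the policy that produced them. Rudolph et al. (2026) prove this for their policy-classification loss, `CARDPol`: the true endogenous encoder is optimal, and every optimal encoder determines the endogenous state. Their proof removes exogenous noise from a posterior in one calculation, then restores it in a second calculation to apply the policy-diversity assumption. In this work, we prove the full theorem without either calculation. We write the loss as a sum of noise-free cross-entropies, in which the noise supplies only positive weights. The true encoder minimizes all the terms at once, so every optimal encoder must do so too. An encoder that confuses two endogenous states cannot. The only inequality needed is $\log t\le t-1$.

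## 1 INTRODUCTION

Visual observations mix what an agent controls with much that it does not. The Exogenous Block Markov Decision Process (Ex-BMDP) of Efroni et al. (2022) models these parts as an endogenous state and an independently evolving exogenous state. Separating the two from video alone is hard in general (Misra et al., 2024), but becomes tractable given data from sufficiently different agents (Levine et al., 2025).

Rudolph et al. (2026) turn this observation into the `CARDPol` objective, which asks a classifier to name the policy behind two encoded observations. Their main theorem has two parts: the true endogenous encoder minimizes the loss, and the endogenous state can be decoded from any minimizer. To our knowledge, theirs is the only earlier proof.

We give a shorter proof that obtains both parts from one expansion of the loss. Noise changes how often an observation pair occurs, but by the same factor under every policy. It therefore rescales that pair's contribution to the loss, and a positive rescaling does not move a minimizer. We can then work entirely with endogenous probabilities, which are the quantities that the diversity assumption concerns.

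## 2 RELATED WORKS

Our argument draws on 1) analyses of Ex-BMDP objectives and 2) the theory of sufficient representations.

**Recovering Endogenous States.** Analyses of multi-step inverse models use the decoupling of endogenous and exogenous dynamics under exo-free policies (Efroni et al., 2022; Lamb et al., 2023; Islam et al., 2023). Their common pattern, which Rudolph et al. (2026) also follow, is to apply Bayes' rule and cancel the exogenous factors. For action-free data, CRAFT (Levine et al., 2025) separates states by the log-odds of two agents. We borrow both the decoupling and the comparison of likelihoods across policies. We substitute the decoupling directly into the loss, where the exogenous factors need no further manipulation.

**Sufficiency and Proportional Likelihoods.** Our Equation 4 is a Fisher–Neyman factorization with the policy as parameter (see Halmos & Savage, 1949). The principle that samples can be merged without loss only when their likelihood vectors are proportional goes back to Lehmann & Scheffé (1950). Related criteria appear in reinforcement learning as backward kinematic inseparability (Misra et al., 2020) and as backward aliasing for skill discriminators (Bastankhah et al., 2026). Sevetlidis (2026) characterizes optimal representations for general losses as those that determine a Bayes predictor. Applying that result here would still leave the predictor to be computed and shown to separate states. We invoke none of these results. We do use Gibbs' inequality (see Cover & Thomas, 2006), and include its standard proof.

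## 3 PRELIMINARIES

An Ex-BMDP has endogenous states $\mathcal S$, exogenous states $\mathcal E$, actions $\mathcal A$, and observations $\mathcal X$. Under action $a$, the latent pair $(s,e)$ moves to $(s',e')$ with probability

$$P_{\rm end}(s'\mid s,a)\,P_{\rm exo}(e,e').$$

It emits $x$ with probability $\mathcal Q(x\mid s,e)$, and $\mathcal X$ consists of the observations that can be emitted. The true encoder $\phi^*:\mathcal X\to\mathcal S$ satisfies $\phi^*(x)=s$ whenever $\mathcal Q(x\mid s,e)>0$. Every state emits some observation, so $\phi^*$ is onto. Data come from policies $\pi_1,\dots,\pi_N$, and $\mathcal D(\pi_i,k)$ is the law of two observations taken $k$ steps apart under $\pi_i$.

**The Original Proof (Rudolph et al., 2026).** The earlier argument starts from the fact that the policy posterior uniquely minimizes cross-entropy. It then takes three steps that we remove:

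1. It reduces the posterior given two observations to a function of their endogenous states, *whereas each of our terms has an endogenous target from the start.*
2. It multiplies emission and exogenous probabilities into the diversity condition, *whereas we apply that condition as stated.*
3. It converts the resulting likelihood ratios into posterior odds by Bayes' rule, *whereas we never condition on observations.*

Appendix B gives a fuller comparison.

## 4 TERMWISE MINIMIZATION OF THE CARDPOL OBJECTIVE

An encoder is a map $\phi$ from $\mathcal X$ to any set. A classifier $f$ maps two encodings and an offset $k\in\{1,\dots,K\}$ to a probability vector on $\{1,\dots,N\}$. The `CARDPol` loss is

$$\mathcal L(f,\phi)=\frac1{NK}\sum_{k=1}^K\sum_{i=1}^N\ \mathop{\mathbb E}_{(x,y)\sim\mathcal D(\pi_i,k)}\big[-\log f_i(\phi(x),\phi(y);k)\big].\tag{1}$$

An encoder *minimizes* $\mathcal L$ if it minimizes $\min_f\mathcal L(f,\phi)$. The inner minimum exists because the loss is a continuous $[0,\infty]$-valued function of finitely many probability vectors. We keep the original hypotheses, listed as Assumptions 1–3 in Appendix A.

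**Theorem 1** (Rudolph et al., 2026)**.** *Under Assumptions 1–3, an encoder $\phi$ minimizes $\mathcal L$ if and only if some function $\sigma$ satisfies $\sigma(\phi(x))=\phi^*(x)$ for every $x\in\mathcal X$. In particular, $\phi^*$ minimizes $\mathcal L$.*

The loss has one term for each offset and observation pair. Each term asks for a prediction proportional to the vector of probabilities that the $N$ policies give to the underlying endogenous pair. With $\phi^*$, a classifier can satisfy every term. If an encoder confuses two endogenous states, diversity supplies two terms that receive the same prediction but require different ones. Appendix A gives the complete proof.

## 5 LIMITATIONS AND CONCLUSION

Both parts of the `CARDPol` guarantee follow from minimizing one positively weighted sum term by term. The theorem belongs to Rudolph et al. (2026), and the tools are classical. Our contribution is the shorter argument. Like the original, it concerns finite spaces, population loss, and unrestricted classifiers. It gives no sample-complexity bound, and it allows a minimizer to retain exogenous information.

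## 6 AI USE STATEMENT

An AI system produced the proof and the text of this paper. The proof has not been checked in a proof assistant.

## A THEORETICAL GUARANTEES

### A.1 Proof of Theorem 1

The following are the hypotheses of Rudolph et al. (2026), including those they state in running text.

**Assumption 1.** *The sets $\mathcal S,\mathcal E,\mathcal X$ are finite, and every entry of $P_{\rm exo}$ is positive.*

**Assumption 2.** *Each policy depends on $x$ only through $\phi^*(x)$ and gives every action positive probability. The endogenous dynamics are connected and aperiodic, and the data are stationary.*

Policy $\pi_i$ thus induces an irreducible transition matrix $P_i$ on $\mathcal S$. A finite irreducible chain has a unique stationary law, which is everywhere positive (Levin & Peres, 2017, Chapter 1). Write $\mu_i$ for that of $P_i$ and $\nu$ for that of $P_{\rm exo}$.

**Assumption 3.** *For any distinct $s,s'\in\mathcal S$, there are $u\in\mathcal S$ and $k\in\{1,\dots,K\}$ such that both $s$ and $s'$ are reachable from $u$ in exactly $k$ steps, and*

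$$P_i^k(u,s)\,/\,P_i^k(u,s')\quad\text{is not constant in } i.\tag{2}$$

The probabilities in Equation 2 are positive, since every action has positive probability.

The data distribution is the one specified in the original paper. To sample from $\mathcal D(\pi_i,k)$, draw an endogenous pair $(u,s)$ with probability

$$q_i(u,s;k):=\mu_i(u)\,P_i^k(u,s).\tag{3}$$

Independently, draw an exogenous pair $(e,e')$ with probability $\nu(e)P_{\rm exo}^k(e,e')$. Then emit $x$ from $(u,e)$ and $y$ from $(s,e')$. Only $u=\phi^*(x)$ and $s=\phi^*(y)$ can produce $(x,y)$, so

$$\Pr_{\mathcal D(\pi_i,k)}(x,y)=q_i(\phi^*(x),\phi^*(y);k)\ \underbrace{\sum_{e,e'}\nu(e)P_{\rm exo}^k(e,e')\,\mathcal Q(x\mid\phi^*(x),e)\,\mathcal Q(y\mid\phi^*(y),e')}_{=:\ w_k(x,y)}.\tag{4}$$

The weight $w_k(x,y)$ does not involve $i$. It is positive because each observation can be emitted and each exogenous pair has positive probability. We write $q=(q_1,\dots,q_N)$.

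**Theorem 1.** *Under Assumptions 1–3, an encoder $\phi$ minimizes $\mathcal L$ if and only if some function $\sigma$ satisfies $\sigma(\phi(x))=\phi^*(x)$ for every $x\in\mathcal X$. In particular, $\phi^*$ minimizes $\mathcal L$.*

*Proof.* For a nonnegative vector $v$ and a probability vector $p$, let $\ell(v,p)=-\sum_{i:v_i>0}v_i\log p_i$. Substituting Equation 4 into Equation 1 gives

$$\mathcal L(f,\phi)=\frac1{NK}\sum_{k,x,y}w_k(x,y)\ \ell\Big(q(\phi^*(x),\phi^*(y);k),\ f(\phi(x),\phi(y);k)\Big).\tag{5}$$

For $v\ne0$, the unique minimizer of $\ell(v,\cdot)$ is $\bar v=v/\|v\|_1$, and the minimum is finite. Indeed, $\log t\le t-1$ gives

$$\ell(v,\bar v)-\ell(v,p)=\sum_{i:v_i>0}v_i\log\frac{p_i}{\bar v_i}\ \le\ \|v\|_1\sum_{i:v_i>0}(p_i-\bar v_i)\ \le\ 0,$$

and equality requires $p_i=\bar v_i$ whenever $v_i>0$, which forces $p=\bar v$. For $v=0$, every $p$ is a minimizer, and we take $\bar v$ to be uniform.

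*If.* When $\sigma\circ\phi=\phi^*$, the classifier $f(z,z';k)=\bar q(\sigma(z),\sigma(z');k)$ minimizes every term of Equation 5 at once. Hence $\phi$ minimizes $\mathcal L$. This includes $\phi=\phi^*$.

*Only if.* Let $(f,\phi)$ minimize $\mathcal L$. The terms can all be minimized at once and their weights are positive, so $(f,\phi)$ minimizes each of them. Suppose that $\phi(y)=\phi(y')$, while $s=\phi^*(y)$ and $s'=\phi^*(y')$ differ. Take $u,k$ from Assumption 3 and any $x$ with $\phi^*(x)=u$. The terms $(k,x,y)$ and $(k,x,y')$ receive the same prediction, so the positive vectors $q(u,s;k)$ and $q(u,s';k)$ are both proportional to it. Their coordinatewise ratio, $P_i^k(u,s)/P_i^k(u,s')$, is then constant in $i$, contradicting Assumption 3. Thus $\phi(y)$ determines $\phi^*(y)$, which defines $\sigma$. $\square$

### A.2 Role of the Assumptions

**What the Proof Uses.** Besides finiteness and surjectivity of $\phi^*$, the argument needs two properties. First, the pair probabilities factor as $q_iw_k$, with $q_i$ depending only on the endogenous pair and offset, and $w_k$ positive and independent of $i$. Second, for all $s\ne s'$, the vectors $q(u,s;k)$ and $q(u,s';k)$ are linearly independent for some $u,k$. The same proof therefore covers nonstationary or non-Markovian data with these properties.

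**Positivity of the Weights.** Positivity of $P_{\rm exo}$ cannot be weakened to irreducibility. Let $\mathcal S=\mathcal E=\mathcal A=\{0,1\}$, $x=(s,e)$, and $K=1$, with $s_{t+1}=a_t$ and $e_{t+1}=1-e_t$. Let $\pi_i$ choose action 1 with probability $\theta_i$, where $(\theta_1,\theta_2)=(1/4,3/4)$. With stationary data, all the other hypotheses hold, and

$$q_i(u,s;1)=\theta_i^{\,u+s}(1-\theta_i)^{2-u-s}.$$

For $\phi(s,e)=s+e$, every pair of positive weight satisfies $\phi(x)+\phi(y)-1=\phi^*(x)+\phi^*(y)$. A classifier can therefore output $\bar q$ on all such pairs, so $\phi$ minimizes $\mathcal L$. However, $\phi(1,0)=\phi(0,1)$, so $\phi$ does not determine $s$.

## B DESCRIPTION OF THE ORIGINAL PROOF (Rudolph et al., 2026)

Table 1 compares the two arguments. In the middle column, descriptions and equation numbers follow Appendix E of the conference-submission version of the original paper.

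Table 1: Steps in the two proofs.

| Step | Original proof | This proof |
|---|---|---|
| Data distribution | Their Equations 13–14 | The same distribution, written as Equation 4 |
| Unique cross-entropy minimizer | Quoted | Proved in one display |
| $\phi^*$ is optimal | Seven equalities using Bayes' rule and noise cancellation | Read from Equation 5 |
| Minimizers separate states | Six displays (their 17–22) passing from latent ratios to posterior odds, then a case split | One comparison of two terms of Equation 5 |
| Decoder for the exogenous state | Used in both parts | Not needed |

Skipping the posterior calculation also avoids a normalization slip. The original calculation ends with

$$\frac{P_i^k(u,s)}{\frac1N\sum_jP_j^k(u,s)}\cdot\frac{\mu_i(u)}{\sum_j\mu_j(u)}.$$

For the endogenous dynamics and policies of Appendix A.2, combined with any positive $P_{\rm exo}$, this equals $9/8$ at $i=2$ and $u=s=1$. The correct posterior is $\bar q_i(u,s;k)$. It also depends on the observations only through their endogenous states, so the slip does not affect the original conclusion.
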